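# An Approximation Scheme for Repeated Resource Allocation at Any Utilization, with I.I.D. Demand and Bounded Backlog-to-Holding Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A warehouse has a limited number of indivisible units to ship in each period. It divides them among $n$ retailers, who face random demand and pay linear holding and backlogging costs. One period of this model is the classical resource allocation problem with convex costs. We study the long-run average cost, assuming that the data are i.i.d. over time with an explicitly given law, and that the two cost rates of each retailer are within a fixed factor $\beta$ of each other. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a policy within a factor $1+\varepsilon$ of the best adaptive policy. The policy does polynomial work per period on average. The utilization may be arbitrarily close to one, demands may be correlated across retailers, and cost rates may differ arbitrarily between retailers. The degree of the polynomial depends only on $\varepsilon$ and $\beta$, but it is very large.

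**Key words:** resource allocation; approximation scheme; capacitated inventory systems; make-to-stock queue; heavy traffic

## 1 Introduction

The resource allocation problem with convex costs $f_i$ is

$$\min\sum_{i=1}^n f_i(q_i)\quad\text{s.t.}\quad\sum_{i=1}^n q_i=N,\quad q\in\mathbb Z_+^n.\tag{1}$$

Shi, Zhang and Qin [20] solve it in time $O(n\log n\log N)$, and the selection algorithm of Frederickson and Johnson [6] takes time $O(n\log(2+N/n))$. The application that motivates [20] is a warehouse that divides $N$ units among retailers with newsvendor costs in every replenishment cycle. Solving (1) settles one cycle only. Stock sent to one retailer cannot be recalled, and unmet demand competes for later supply. We consider the problem over all cycles.

In period $t$ the manager observes a demand vector $D_t\in\mathbb Z_+^n$ and a supply $N_t\in\mathbb Z_+$, which may be constant. She then ships $q_t$, and the inventory positions become

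$$y_t=y_{t-1}-D_t+q_t,\qquad q_t\in\mathbb Z_+^n,\qquad\sum_i q_{i,t}\le N_t.\tag{2}$$

Unused supply is lost. The period costs $G(y_t)=\sum_iG_i(y_{i,t})$, where

$$G_i(y)=\mathbb E\big[h_i(y-\Lambda_i)^++b_i(\Lambda_i-y)^+\big].$$

Here $h_i,b_i>0$, and the integer random variable $\Lambda_i$ is the lead-time demand, possibly zero. The pairs $(D_t,N_t)$ are i.i.d., with $\mathbb ED_i>0$ and $\sum_i\mathbb ED_i<\mathbb EN$. A policy chooses $y_0$ and may use the whole history and random coins. Its cost is $\limsup_T T^{-1}\sum_{t<T}\mathbb EG(y_t)$, and OPT is the infimum over all policies.

This is the capacitated multi-product inventory problem of Evans [5]. It contains the multi-class make-to-stock queue with a common service rate. Optimal policies are known for identical products (Zheng and Zipkin [24]; DeCroix and Arreola-Risa [2]) and are partly characterized for two products (Ha [8]; de Véricourt et al. [3]). For general instances there are index heuristics (Peña-Perez and Zipkin [17]), and asymptotic analyses for heavy traffic or high service levels (Wein [22]; Glasserman [7]; Janakiraman et al. [12]). Worst-case guarantees exist for a single product (Levi et al. [16]; Halman et al. [9]) and for distribution systems with setup costs in place of a shared capacity (Hu [11]). We know of no published approximation scheme for (2) when $n$ is part of the input.

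Our contribution is such a scheme, under the assumption

$$1/\beta\le b_i/h_i\le\beta\quad\text{for all }i,$$

with $\beta$ fixed. The costs $b_i=2h_i=2i$ used in [20] satisfy this with $\beta=2$. Theorem 1 gives a randomized algorithm that returns a $(1+\varepsilon)$-optimal policy with probability at least $2/3$. Its preprocessing time and average work per period are polynomial in the input length for fixed $\varepsilon$ and $\beta$. The spare capacity may be exponentially small in that length.

The main obstacle is that a decision can then matter for exponentially many periods. Merging periods into epochs shortens the horizon, but it lets the manager wait until the end of an epoch before committing its supply. The real system cannot wait, and supply lost during a brief delay is missed for a long time. Our key idea is to *skip* such delays. Whenever the real system cannot follow the plan, we advance the plan on simulated data until it can. Lemma 8 bounds the inventory cost of skipping, with no assumption on how fast or how irregularly a retailer sells its stock.

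The remaining sections proceed as follows. Section 2 analyzes a naive policy. Section 3 splits the retailers into groups with comparable costs. Section 4 relaxes each group to a convex program with boundedly many stages. Section 5 converts its solution into a policy, and Section 6 concludes.

**Input and notation.** The law of $(D,N)$ is given either as a list of scenarios or, for independent coordinates, as a table for each coordinate that lists the probability of every integer up to its maximum. The laws of the $\Lambda_i$ are also listed, and all data are rational. Real arithmetic, floors, exponentials, logarithms, and uniform and binomial draws have unit cost. Thus the summed data of any number of periods can be sampled in polynomial time.

For a vector $y$ and a set $A$, we write $y_A$ for the restriction, $y(A)=\sum_{i\in A}y_i$, and $\|y\|$ for the $\ell_1$ norm. Maxima and minima of vectors are coordinatewise. We put $D(s,t]=D_{s+1}+\dots+D_t$ and $\operatorname{avg}Z_t=\limsup_TT^{-1}\sum_{t<T}\mathbb EZ_t$. From now on, constants in $O(\cdot)$ depend only on $\varepsilon$ and $\beta$.

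## 2 Naive Policy

Let $\varepsilon\le1$. Round each $b_i$ down to a power of $1+\varepsilon$, and double $\beta$. This changes costs by a factor of at most $1+\varepsilon$. Shift each coordinate by an integer so that $0$ minimizes $G_i$.

The function $g_i(y)=G_i(y)+b_iy$ equals $b_i\mathbb E\Lambda_i+(h_i+b_i)\mathbb E(y-\Lambda_i)^+$. It is therefore convex and nondecreasing, with slope at most $2\beta b_i$. Moreover,

$$b_i|y|\le2\beta G_i(y),\qquad g_i(y)\ge g_i(0)-2\beta G_i(0).\tag{3}$$

For the first bound, apply $G_i(y)\ge(b_i/\beta)|y-\mathbb E\Lambda_i|$ at $y$ and at $0$. For the second, use $h_i\mathbb E\Lambda_i^-\le G_i(0)$.

Let $\kappa_1>\dots>\kappa_m$ be all the powers of $1+\varepsilon$ from $\max b_i$ to $\min b_i$, and let $\kappa_{m+1}=0$. For each *level* $j$ define

$$A_j=\{i:b_i\ge\kappa_j\},\qquad w_j=\kappa_j-\kappa_{j+1},\qquad X_{j,t}=D_t(A_j)-N_t,$$

and put $A_0=\emptyset$. Then $\kappa_j=O(w_j)$ and

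$$G(y)=\sum_ig_i(y_i)-\sum_jw_j\,y(A_j).\tag{4}$$

Let $S_j(s,t]$ be the sum of $X_j$ over periods $s+1,\dots,t$. The workload $W_{j,t}=\max_{0\le s\le t}S_j(s,t]$ is stochastically dominated by its stationary version $W_j$, in which $s$ ranges over the infinite past. Kingman's bound [14] gives $\mathbb EW_j\le\operatorname{Var}X_j/(2|\mathbb EX_j|)$.

A *plan* is a nonanticipative integer process with $x_t\ge x_{t-1}-D_t$. It ignores the supply limit. To *execute* a plan, start at $y_0=x_0$. In each period, raise the positions toward $x_t$ in decreasing order of $b_i$ until the supply runs out. Then $y_t\le x_t$ and $y_t(A_j)=\min\{x_t(A_j),\,y_{t-1}(A_j)-X_{j,t}\}$. Hence

$$-y_t(A_j)=\max_{0\le s\le t}\big\{S_j(s,t]-x_s(A_j)\big\}.\tag{5}$$

The *naive policy* executes $x\equiv0$. It costs at most $G(0)+\sum_jw_j\mathbb EW_j$, so OPT is finite.

Our benchmark is a process $(y^*_t)_{t\in\mathbb Z}$ with the following properties. It obeys (2), it is jointly stationary with the data, the data after time $t$ are independent of the joint history up to $t$, and $\mathbb EG(y^*)\le\mathrm{OPT}$. To obtain it, take policies whose costs tend to OPT, shift each by a uniform time from a long horizon, and pass to a weak limit. Tightness follows from (3), and the cost bound from Fatou's lemma. Put

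$$R_j=\mathbb E\|y^*_{A_j}\|,\qquad Y_j=\|y^*_{A_j}\|+W_j.$$

**Lemma 1.** *For $L\ge0$ and $a>0$,*

$$\mathbb E(-y^*(A_j)-L)^+\ge(1-R_j/a)\,\mathbb E(W_j-L-a)^+.$$

*Proof.* Fix $u>0$, and let $k$ be the least integer with $S_j(-k,0]\ge u$, if there is one. The event $\{k=k_0\}$ is independent of $y^*_{-k_0}$. On this event, (2) gives $y^*_0(A_j)\le y^*_{-k_0}(A_j)-u$. By stationarity and Markov's inequality,

$$\mathbb P(y^*(A_j)\le a-u)\ge(1-R_j/a)\,\mathbb P(W_j\ge u).$$

Integrate over $u>L+a$. □

**Proposition 1.** *We have $\sum_jw_j\mathbb EY_j\le10\beta\,\mathrm{OPT}$, and the naive policy costs at most $(1+8\beta)\mathrm{OPT}$.*

*Proof.* Lemma 1 with $L=0$ and $a\downarrow2R_j$ gives $\mathbb EW_j\le4R_j$. By (3), $\sum_jw_jR_j=\sum_ib_i\mathbb E|y_i^*|\le2\beta\,\mathrm{OPT}$. Finally, $G(0)\le\mathrm{OPT}$. □

To improve on this policy we need a time scale and a quantity scale for each level. For a step variable $X$ and $L>0$, let $Z$ be $X$ clipped to $[-3L,3L]$, and define

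$$\sigma(X,L)=\mathbb EZ^2/L^2+|\mathbb EZ|/L\le12.$$

The next lemma is a variant of Pruitt's estimates [18].

**Lemma 2.** *Let $S_k$ be a random walk with step $X$ and $\mathbb EX<0$. Put $W=\sup_{k\ge0}S_k$ and $\sigma=\sigma(X,L)$.*

*(a) $\mathbb P(\sup_{k\ge T}S_k\ge-2L)\le4\,\mathbb P(W>L)+84/(\sigma T)$.*

*(b) Select steps from a finite time interval, deciding on each before it is seen. Let $u$ be the expected number selected, and $\Sigma$ the largest absolute partial sum of the selected steps. Then $\mathbb E\min(L,\Sigma)\le4L\sqrt{u\sigma}$.*

*Proof.* Let $\tau$ be the exit time from $[-L,L]$. Clipping does not change $\tau$, and the clipped walk exits within $[-4L,4L]$. Optional stopping for this walk and its square gives

$$|\mathbb EZ|\,\mathbb E\tau\le4L,\qquad(\mathbb EZ^2-2L|\mathbb EZ|)\,\mathbb E\tau\le16L^2.$$

Thus $\mathbb E\tau\le28/\sigma$. Consider three successive exits, recentering after each. The event in (a) cannot occur if all three are downward, they finish by time $T$, and the walk never afterwards rises more than $L$ above the third exit point. This proves (a).

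For (b), assume $u\sigma\le1$. The probability that some selected step is clipped is at most $u\sigma/9$. The drift of the clipped steps contributes at most $Lu\sigma$ in expectation. Their martingale part contributes at most $2L\sqrt{u\sigma}$, by Doob's inequality. □

If $G(0)=0$ and $X_m\le0$ surely, the naive policy has cost zero. We exclude this case.

**Lemma 3.** *For any constant $M_*$, we can compute in polynomial time numbers $\rho_j>0$ such that, with probability at least $9/10$:*

1. *$\sum_jw_j\rho_j=O(\mathrm{OPT})$, with a constant independent of $M_*$;*
2. *$\sum_{i\in A_j}G_i(0)/b_i\le\rho_j$;*
3. *$\mathbb P(W_j>u)\le\rho_j/u+1/M_*$ for all $u>0$;*
4. *consecutive values of $w_j\rho_j$ differ by a factor of at most $2$.*

*Proof.* Fix $j$ and omit it from the notation. Spitzer's identity [21] states that

$$\psi(u):=-\ln\mathbb Ee^{-W/u}=\sum_{k\ge1}\frac1k\,\mathbb E\big(1-e^{-S_k^+/u}\big).$$

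By Chebyshev's inequality, the terms beyond $k_0$ sum to at most $\operatorname{Var}X/(k_0(\mathbb EX)^2)$. So polynomially many dyadic ranges of $k$ suffice. The sum over one range is the mean of a $[0,1]$-valued variable that we can sample. We can therefore estimate $\psi(u)$ within $1/(8M_*)$ with high probability.

Try $u=1,2,4,\dots$ until the estimate is at most $1/(4M_*)$. Jensen's inequality gives $u\psi(u)\le\mathbb EW$, so polynomially many trials suffice. At the final $u$ we have $\mathbb E\min(W,u)\le2u\psi(u)\le u/M_*$.

If $u=1$, put $r_j=0$; in this case $\mathbb P(W>0)\le1/M_*$. Otherwise put $r_j=u/M_*$. Then $\psi(u/2)\ge1/(8M_*)$, so $r_j\le16\,\mathbb EW$. In both cases, property 3 holds with $r_j$ in place of $\rho_j$. Now set

$$\rho_j^0=r_j+\mathbb EX_j^++\sum_{i\in A_j}G_i(0)/b_i,\qquad w_j\rho_j=\sum_{j'}2^{-|j-j'|}w_{j'}\rho^0_{j'}.$$

Property 1 follows from Proposition 1, and the others are immediate. □

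## 3 Decomposition into Groups

Retailers with very different cost rates interact weakly. We separate them by the shifting technique of Hochbaum and Maass [10].

Fix a small $\delta$ with $1/\delta$ an integer, and a rapidly increasing sequence $\delta^{-2}=M_1<\dots<M_{1/\delta+1}$. Draw a consecutive pair $(M,M')$ uniformly from this sequence, and put

$$L_j=M\rho_j,\qquad\alpha=\delta/M,\qquad Q=\lceil\alpha^{-4}\delta^{-2}\rceil,\qquad\theta_i=\lfloor G_i(0)/(\delta b_i)\rfloor.$$

Note that $\theta(A_j)\le L_j$. Constants in $O_M(\cdot)$ may depend on $\varepsilon,\beta,\delta$ and $M$.

We also use a constant $\lambda\le\alpha$. For each possible $M$ in turn, we choose $\lambda$ small enough and the next term $M'$ large enough to absorb the finitely many $O_M$ constants below. Last, we choose $M_*$ larger than all the values $1/\lambda$. None of these constants depends on the instance.

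Cut the levels into *groups* of $Q$ consecutive levels at a uniformly random offset. The first and last groups may be shorter. For a group $\Gamma=\{j_0,\dots,j_1\}$, write

$$A^\circ=A_{j_0-1},\quad I=A_{j_1}\setminus A^\circ,\quad\kappa=\kappa_{j_0},\quad C=\sum_{j\in\Gamma}w_j\rho_j,\quad L=\max_{j\in\Gamma}L_j.$$

Thus $I$ contains the group's own retailers, and $A^\circ$ those of higher priority. Let $G_I$ and $g_I$ denote sums over $I$. Lemma 3 gives

$$G_I(0)=O(C),\qquad\kappa L=O_M(C),\qquad C=O_M(w_j\rho_j)\quad(j\in\Gamma).\tag{6}$$

Consider the two sums

$$\sum_jw_j\,\mathbb E[Y_j;\,M\rho_j<Y_j\le M'\rho_j],\qquad\alpha^{-4}\sum_\Gamma\kappa\big(\mathbb E\|y^*_{A^\circ}\|+\theta(A^\circ)\big).\tag{7}$$

Each has mean $O(\delta\,\mathrm{OPT})$ over our random choices. For the first, the possible intervals $(M,M']$ are disjoint. For the second, each level other than the first starts a group with probability $1/Q$. So with probability at least $4/5$, both sums are $O(\delta\,\mathrm{OPT})$. We assume this and the conclusions of Lemma 3 from now on.

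Call a quantity attached to each group *negligible* if its sum over the groups is $O(\delta\,\mathrm{OPT})$. Let $\Omega$ be the event that $Y_j>M'\rho_j$ for some $j\in\Gamma$. The terms in (7) are negligible, and so are

$$\delta C,\quad\delta\,\mathbb EG_I(y^*),\quad O_M(\lambda C),\quad O_M(C)\,\mathbb P(\Omega),\quad\sum_{j\in\Gamma}w_jL_j\,\mathbb P(W_j>L_j).\tag{8}$$

For the fourth, (6) and Markov's inequality give the bound $O_M(1/M')\sum_{j\in\Gamma}w_j\mathbb EY_j$. The fifth is at most the group's part of the first sum in (7), plus $MC\,\mathbb P(\Omega)$.

For a plan $x\ge-\theta$ on $I$, define

$$U_j(x)=\min\{L_j,\,x(A_j\cap I)\},\qquad V_{j,t}=\max_{0\le s\le t}\{S_j(s,t]-U_j(x_s)\},$$

$$c_t=g_I(x_t)+\sum_{j\in\Gamma}w_jV_{j,t}\mathbf 1\{W_{j,t}\le L_j\}.$$

Since $|U_j|\le L_j$, each $V_{j,t}\mathbf 1\{W_{j,t}\le L_j\}$ lies in $[-L_j,2L_j]$. For the same reason,

$$\text{a time }s\text{ with }S_j(s,t]<-2L_j\text{ cannot attain the maximum in }V_{j,t}.\tag{9}$$

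**Lemma 4.** *Suppose that each group has a plan $x\ge-\theta$ with*

$$\operatorname{avg}c_t\le\mathbb E[G_I(y^*);\Omega^c]+\text{negligible}.\tag{10}$$

*Then executing the union of these plans costs at most $(1+O(\delta))\mathrm{OPT}$.*

*Proof.* By (5), $-y_t(A_j)\le V_{j,t}+\theta(A^\circ)$. Also $V_{j,t}\le W_{j,t}+L_j$. By (4), (7) and (8), the cost is at most

$$\sum_\Gamma\operatorname{avg}c_t+\sum_jw_j\mathbb E(W_j-L_j)^++O(\delta\,\mathrm{OPT}).$$

Lemma 3 gives $\mathbb P(W_j>L_j)\le2\delta^2$. So Lemma 1 with $a\downarrow R_j/\delta$ gives

$$\mathbb E(W_j-L_j)^+\le\mathbb E(-y^*(A_j)-L_j)^++O(\delta R_j).$$

Outside $\Omega$, the expectation on the right is covered by the first sum in (7). On $\Omega$ we use (3) and (6), which give

$$\sum_{j\in\Gamma}w_j\,y^*(A_j)^-\le G_I(y^*)+O(C)+\kappa\|y^*_{A^\circ}\|.$$

Hence $\sum_jw_j\mathbb E(W_j-L_j)^+\le\sum_\Gamma\mathbb E[G_I(y^*);\Omega]+O(\delta\,\mathrm{OPT})$. Adding (10) completes the proof. □

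It remains to achieve (10) for one group. If $L<1$, the zero plan has $c_t=G_I(0)$ and satisfies (10). Assume $L\ge1$.

**Trimming.** Any plan $x\ge-\theta$ can be replaced online by a bounded plan $x'\le x$. For each class $E\subseteq I$ of retailers with equal $b_i$, choose integers with

$$\max(x'_{t-1}-D_t,-\theta)\le x'_t\le x_t,\qquad x'_t(E)=\min\{x_t(E),\lceil2L\rceil\}.$$

At time $0$, use the lower bound $\min(x_0,0)$. Such a choice exists by induction. If a class inside $A_j$ is cut, then $U_j(x'_t)=U_j(x_t)=L_j$. So trimming preserves every $U_j$ and does not increase $g_I$. It ensures

$$\|x'_t+\theta\|\le B:=4QL,\qquad|g_I(x'_t)|=O_M(C).$$

## 4 Block Algorithm

We now cut time into blocks, each made of boundedly many epochs. Let $X_*=X_{j_1}$, with partial sums $S_*$. Then $S_j\le S_*$ for all $j\in\Gamma$. Put

$$\sigma_*=\sigma(X_*,L/\lambda),\qquad T_*=\lceil1/(\lambda\sigma_*)\rceil,\qquad J=\lceil\lambda^{-2}\rceil,$$

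$$\ell_0=\max\{1,\lfloor\lambda^62^{-J}/\sigma_*\rfloor\},\qquad K=\lceil T_*/(\lambda^2\ell_0)\rceil,\qquad T=K\ell_0.$$

An *epoch* has $\ell_0$ periods and a *block* has $K$ epochs. We have $K=O(2^J\lambda^{-9})$, whatever the utilization. By Lemmas 2(a) and 3, for each $t$ the following holds with probability $1-O(\lambda)$:

$$S_j(s,t]<-2L_j\quad\text{for all }j\in\Gamma\text{ and all }s\le t-T_*.\tag{11}$$

We also forbid stock that takes too long to sell. Let $\mu_i(e)=\mathbb E\min(D_i,e)$ and $\nu=\lambda/T_*$. Let $f_i$ be the largest integer $e\ge0$ with $\mu_i(e)\ge\nu e$. By concavity, an integer $e\ge0$ satisfies this inequality exactly when $e\le f_i$.

**The block program.** At time $k\ell_0$, for $k=0,\dots,K-1$, choose a *target* $a_k\in\mathbb R^I$ and a *loan* $v_k$ with

$$-\theta\le a_k\le f,\qquad\|a_k+\theta\|\le B,\qquad0\le v_k\le2L.$$

The loan stands for stock held by retailers of higher priority. With $D^{(k)}$ the demand of epoch $k$, define

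$$x_0=\max(0,a_0),\qquad x_k=\max(x_{k-1}-D^{(k)},a_k),$$

$$\bar W_{j,k}=\max_{k'\le k}S_j(k'\ell_0,k\ell_0],$$

$$\bar V_{j,k}=\max_{k'\le k}\Big\{S_j(k'\ell_0,k\ell_0]-\min\{L_j,\,a_{k'}(A_j\cap I)+v_{k'}\}\Big\}.$$

The objective is the expectation of

$$F=\frac1K\sum_{k=0}^{K-1}\Big[g_I(x_k)+\alpha^{-4}\kappa v_k+\sum_{j\in\Gamma}w_j\bar V_{j,k}\mathbf 1\{\bar W_{j,k}\le L_j\}\Big].$$

For fixed data, $F$ is convex in the decisions and $O_M(\kappa)$-Lipschitz in the $\ell_1$ norm. Observation (9) applies to $\bar V$ as well.

Let $F^\circ$ be the infimum of $\mathbb EF$ over nonanticipative rules with integer targets and with loans in $\mathbb Z\cup\{2L\}$. These rules may use side information that is independent of future data.

**Lemma 5.** *$F^\circ\le\mathbb E[G_I(y^*);\Omega^c]+\text{negligible}$.*

*Proof.* For $t\ge0$, put $y_t=y^*_t$ on $A^\circ$ and

$$y_t=\min\{f,\max(y_t^*,-D(0,t])\}\quad\text{on }I.$$

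Each coordinate of $y_t$ lies between $0$ and that of $y_t^*$, so $G_I(y_t)\le G_I(y_t^*)$.

Taking the inner maximum increases no shipment. The cap removes $(y^*_i-f_i)^+$, and this amount falls only through demand. Consequently, for $s\ge0$ and $t-T_*<s\le t$,

$$y_t(A_j)\le y_s(A_j)-S_j(s,t]+\Delta_{j,t},\tag{12}$$

where

$$\Delta_{j,t}=\sum_{u=t-T_*}^{t-1}\ \sum_{i\in A_j\cap I}\min(D_{i,u+1},y^*_{i,u})\,\mathbf 1\{y^*_{i,u}>f_i\}.$$

By the definition of $f_i$, we have $\sum_{j\in\Gamma}w_j\mathbb E\Delta_{j,t}\le\lambda\sum_{i\in I}b_i\mathbb E|y_i^*|$, which is negligible.

Trim the plan $\max(y_t,-\theta)$ on $I$. At $t=k\ell_0$, let $a_k$ be its value, and let $v_k=\min\{2L,\|y^*_{A^\circ,t}\|\}$. Then $x_k=a_k$, and

$$\min\{L_j,a_k(A_j\cap I)+v_k\}\ge\min\{L_j,y_t(A_j)\}.$$

We bound the $k$th summand of $F$. It is always $O_M(C)$, so the event $\Omega$ at time $t$ and the failure of (11) contribute negligibly. Suppose that neither occurs.

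- If $Y_j\le L_j$, then $S_j(s,t]-L_j\le-y_t(A_j)$ for every $s$. Together with (9), (11) and (12), this gives $\bar V_{j,k}\le-y_t(A_j)+\Delta_{j,t}$. The indicator equals one.
- If $Y_j>L_j$, then $\bar V_{j,k}\mathbf 1\{\bar W_{j,k}\le L_j\}\le2L_j\le-y_t(A_j)+3Y_j$. The term $3Y_j$ is covered by the first sum in (7).

If $y_i<-\theta_i$, then $G_i(0)<\delta b_i|y_i|$. So (3) gives $g_I(a_k)\le g_I(y_t)+O(\delta)G_I(y_t^*)$. Finally,

$$g_I(y_t)-\sum_{j\in\Gamma}w_jy_t(A_j)\le G_I(y_t^*)+\kappa\|y^*_{A^\circ,t}\|+\kappa_{j_1+1}\|y^*_{I,t}\|.$$

The last two terms and the price of the loan are covered by the second sum in (7). □

The next proof uses recursive stochastic gradients for multistage programs, as in Lan and Zhou [15] and Zhang and Jaillet [23]. Chen and Goldberg [1] use nested simulation in a similar spirit.

**Lemma 6.** *There is a randomized nonanticipative rule with integer targets $-\theta\le a_k\le f$ and loans in $[0,2L]$ such that $\mathbb EF\le F^\circ+\delta C$. It takes polynomial time per block. Its targets need not satisfy the norm constraint.*

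*Proof.* *Small $L$.* Suppose that $L$ is below a constant threshold, fixed at the end of the proof. Then each stage has polynomially many discrete actions, and $|F|=O_M(KC)$.

We use sparse sampling (Kearns et al. [13]). Given a simulator of a Markov decision process with bounded costs, it implements a policy with any prescribed additive error. Its running time does not depend on the number of states. For a fixed horizon and a fixed ratio of error to cost bound, that time is polynomial in the number of actions. Apply it with histories as states and $F$ as the terminal cost.

*Large $L$.* Let $u_k=(a_k+\theta,v_k)$. It ranges over a convex set of nonnegative vectors of norm $O_M(L)$. Consider follow-the-regularized-leader on this set, with the entropy regularizer. For any $P$ gradient vectors with entries bounded by $O_M(\kappa)$ in absolute value, its average regret is $O_M(\kappa L)\sqrt{\ln(n+2)/P}$ [19, Theorem 2.11]. Each update rescales a positive vector subject to upper bounds and one budget, which can be done by sorting.

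Let $\xi$ be the sequence of epoch data, and draw independent copies $\zeta^1,\dots,\zeta^P$. For every $k$ and every history $\xi_{\le k}$, run a separate copy of the method, with iterates $u^p_k(\xi_{\le k})$. Its $p$th gradient is the $k$th block of a fixed choice of subgradient of $F(\cdot\,;\xi')$ at $u^p(\xi')$, where $\xi'=(\xi_{\le k},\zeta^p_{>k})$.

Condition on $\zeta^1,\dots,\zeta^{p-1}$ and on the information available at stage $k$. Then $\xi'$ and $\xi$ have the same law. So for any nonanticipative rule $u^*$, taking expectations in the regret bounds, summing over $k$ and using convexity gives

$$\frac1P\sum_{p\le P}\mathbb EF(u^p)-\mathbb EF(u^*)\le O_M(K\kappa L)\sqrt{\ln(n+2)/P}.$$

With $P$ a large constant times $\ln(n+2)$, the average iterate has error at most $\delta C/2$.

We compute iterates only when needed. Computing $u_k^p$ at one history requires $K$ values of each earlier iterate. The recursion therefore has size at most $(K+1)^P$, which is polynomial in $n$.

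Finally, replace $a_{i,k}$ by $\lfloor a_{i,k}+\omega_i\rfloor$, where the $\omega_i$ are independent and uniform on $[0,1)$. This replaces $x_{i,k}$ by $\lfloor x_{i,k}+\omega_i\rfloor$. It preserves $\mathbb Eg_i(x_{i,k})$, because $g_i$ is linear between integers.

The rounding error in $a_k(A_j\cap I)$ has mean zero and variance at most $\|a_k+\theta\|\le B$. So $\mathbb EF$ increases by at most $\kappa K\sqrt B$. By (6), this is at most $\delta C/2$ once $L$ exceeds a constant, which we take as the threshold. □

The rule with zero targets and loans has $F=O(MC)$. Also, the terms of $F$ other than the loans are always at least $-O(MC)$. Hence the rule of Lemma 6 satisfies

$$\mathbb EF=O(MC),\qquad\frac1K\sum_k\mathbb P(v_k>\delta C/\kappa)=O(\alpha^4M/\delta)=O(\alpha^3).\tag{13}$$

## 5 Skipping Algorithm

We convert the block rule into a plan in three phases. The first two operate on an i.i.d. sequence of *virtual* data. The third builds that sequence from real and simulated periods.

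**Phase 1 (checkpoints).** Run Lemma 6 independently in each virtual block, and trim its sequence $x_k$. In each block, draw $d$ uniformly from $\{0,\dots,J-1\}$ and put $\ell=2^d\ell_0$. The *checkpoints* are the start of the block and the times $k\ell_0$ with $k$ in a uniformly random residue class modulo $2^d$. They cut the block into *segments* of length at most $\ell$.

Write $\hat t$ for the last checkpoint at or before $t$. Write $x(\hat t)$, $a(\hat t)$, $v(\hat t)$, $\bar V_j(\hat t)$ and $\bar W_j(\hat t)$ for the block quantities at that checkpoint.

Given $d$, each index $k>0$ is a checkpoint with probability $2^{-d}$. The at most two incomplete segments occupy a fraction $O(\lambda^2)$ of the block. So for any bounded quantity $Z_k$ that does not depend on the residue class,

$$\operatorname{avg}Z(\hat t)=\frac1K\sum_k\mathbb EZ_k+O(\lambda^2)\sup|Z|.\tag{14}$$

If $\lambda^62^{-J}<\sigma_*$, we instead take $\ell=\ell_0=1$. Then (14) is exact, and we call all retailers and levels slow in Phase 2.

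**Phase 2 (tracking).** At a checkpoint $\hat t$, put $e_i=x_i(\hat t)+\theta_i$. Retailer $i$ is *fast* in the segment if $\ell\mu_i(e_i)\ge e_i>0$, and *slow* otherwise. We replace the demand of fast retailers and let slow ones run down:

$$\tilde x_{i,t}=\begin{cases}x_i(\hat t),&i\text{ fast},\\ \max\{x_i(\hat t)-D_i(\hat t,t],\,-\theta_i\},&i\text{ slow}.\end{cases}$$

The virtual plan is $z_t=\max(z_{t-1}-D_t,\tilde x_t)$, with $z_0=\tilde x_0$.

For $j\in\Gamma$, put $\sigma_j=\sigma(X_j,L_j)$ and $T_j=\lceil1/(\alpha\sigma_j)\rceil$. Level $j$ is *slow* in the block if $\ell\sigma_j\le\lambda^4$, and *fast* if $T_j\le\lambda\ell$. Only $O(\log(1/\lambda))$ values of $d$ make it neither, so this has probability $O(\lambda)$.

Let $\eta=\lambda L$. A time $t$ is *spoiled* if $v(\hat t)>\delta C/\kappa$, or if for some $s\in[\hat t,t]$ one of the following exceeds $\eta$:

$$\|x(\hat t)-\tilde x_s\|,\qquad|S_*(\hat t,s]|,\qquad|S_j(\hat t,s]|\ \text{ for a slow level }j.$$

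Let $\pi$ be the expected fraction of spoiled times in a block.

**Lemma 7.** *We have $\pi=O(\alpha^3)$ and $\operatorname{avg}\|(z_t-x(\hat t))^+\|=O_M(\lambda L)$.*

*Proof.* For $e_i>0$, let $\gamma_i=\ell\mu_i(e_i)/e_i$, and put $\chi=\sum_ie_i\min(\gamma_i,1/\gamma_i)$. As $d$ varies, the values $\min(\gamma_i,1/\gamma_i)$ sum to at most $4$. Since $\|e\|\le B$, (14) gives $\operatorname{avg}\chi=O_M(\lambda^2L)$.

During a segment, a slow retailer falls by at most $\ell\mu_i(e_i)=e_i\gamma_i$ in expectation. So the first of the three tests spoils a fraction $O_M(\lambda)$ of the times. Lemma 2(b) bounds the failure probability of each other test by $O(\lambda)$, using $\ell\sigma_*\le\lambda^6$ or $\ell\sigma_j\le\lambda^4$. With (13), we get $\pi=O(\alpha^3)+O_M(\lambda)=O(\alpha^3)$.

For the second claim we use a standard renewal bound (Erickson [4]). For $e>0$,

$$\mathbb E\,\#\{t\ge0:D_i(0,t]<e\}\le2e/\mu_i(e).\tag{15}$$

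It follows from Wald's identity for the steps $\min(D_i,e)$.

We have $z_t=\max_{s\le t}(\tilde x_s-D(s,t])$. In coordinate $i$, a term cannot exceed $x_i(\hat t)$ if $s$ lies in the current segment. Nor can it if $s$ lies in a segment of the current block in which $i$ was slow. Two sources of excess remain.

*An earlier segment in which $i$ was fast.* Its excess is at most the value $e_i$ of that segment, and it vanishes once $e_i$ units have been demanded after the segment. By (15), its expected sum over time is at most $2\ell e_i/\gamma_i$. These segments contribute $O_M(\lambda^2L)$ per period.

*The segments of an earlier block in which $i$ was slow.* Let $u$ be that block's last checkpoint. Their terms are at most $\max\{x_i(u)-D_i(u,t],-\theta_i\}$. Every block starts with $x_0\ge0$, so $x_i(\hat t)\ge\max\{-D_i(u,t],-\theta_i\}$. The excess is therefore at most

$$x_i(u)^+\,\mathbf 1\{D_i(u,t]<e_i\},\qquad e_i=x_i(u)+\theta_i.$$

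Since $x_i(u)\le f_i$, we have $\mu_i(e_i)\ge\nu x_i(u)^+$. By (15), the expected sum over time is at most $2e_i/\nu$. This source contributes at most $2B/(\nu T)\le2\lambda B$ per period.

In the special case $\lambda^62^{-J}<\sigma_*$, only loans can spoil a time and only the second source is present. The same bounds hold. □

**Phase 3 (skipping).** Let $\iota_t=1$ if $t$ is unspoiled, and $\iota_t=0$ otherwise. When $\iota_t=1$, virtual period $t+1$ receives the data of the next real period. When $\iota_t=0$, it receives a fresh simulated sample. This choice depends only on the past, so the virtual data are indeed i.i.d. Define

$$r_0=z_0,\qquad r_{t+1}=\max(r_t-\iota_tD_{t+1},\,z_{t+1}).\tag{16}$$

The values of $r$ at the successive unspoiled times form a plan for the real system. We trim this plan and output it.

Simulated demand lowers $z$ but not $r$, so the real plan can be left with unwanted stock. The key lemma shows that the cost of this stock is covered by what the virtual plan pays at the skipped times.

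**Lemma 8.** *For each $i\in I$, let $\varphi=g_i-g_i(-\theta_i)$. Then for every $H$,*

$$\mathbb E\sum_{t<H}\iota_t\varphi(r_{i,t})\le\mathbb E\sum_{t<H}\varphi(z_{i,t}).$$

*Proof.* Omit $i$, and shift the coordinate so that $-\theta_i$ becomes $0$. Define the expected cost of running a stock $e$ down to zero:

$$\Psi(e)=\mathbb E\sum_{k\ge0}\varphi\big((e-D(0,k])^+\big).$$

This function is nondecreasing, and it is finite by (15). It satisfies $\Psi(e)-\mathbb E\Psi((e-D)^+)=\varphi(e)$.

Put $\Phi_t=\Psi(r_t)-\Psi(z_t)\ge0$. We claim that

$$\Phi_{t+1}\le\Psi\big((r_t-\iota_tD_{t+1})^+\big)-\Psi\big((z_t-D_{t+1})^+\big).$$

If $r_{t+1}=z_{t+1}$, the left side is zero and the right side is nonnegative. Otherwise $r_{t+1}=r_t-\iota_tD_{t+1}$, and the claim follows from $z_{t+1}\ge(z_t-D_{t+1})^+$.

Taking expectations gives

$$\mathbb E\Phi_{t+1}\le\mathbb E\big[\Phi_t-\iota_t\varphi(r_t)+\varphi(z_t)\big].$$

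Sum over $t<H$, and use $\Phi_0=0\le\Phi_H$. □

**Lemma 9.** *The output plan satisfies $\operatorname{avg}c_t\le\mathbb EF+\text{negligible}$.*

*Proof.* We first average over virtual time, identifying each real time with its unspoiled virtual time. By (3) and (6), $|g_I(-\theta)|=O(C)$. Lemmas 7 and 8 and (14) therefore give

$$\operatorname{avg}\iota_tg_I(r_t)\le\frac1K\sum_k\mathbb Eg_I(x_k)+O(\pi C)+O_M(\lambda C).\tag{17}$$

Fix $j\in\Gamma$ and put $\tau=\min(T_j,T_*)$. At an unspoiled time $t$, let $V_{j,t}$ and $W_{j,t}$ denote the quantities of the real system. Call $t$ *exceptional* in any of the following cases.

1. Either $W_{j,t}$ or $\bar W_j(\hat t)$ exceeds $L_j$. This has frequency at most $2\,\mathbb P(W_j>L_j)$.
2. The maximum in $V_{j,t}$ is not attained within the last $\tau$ real periods. By (9), (11) and Lemma 2(a), applied to the real data, this has frequency $O(\mathbb P(W_j>L_j)+\alpha)$.
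3. More than half of the preceding $2\tau$ virtual times are spoiled. This has frequency at most $2\pi$.
4. The time $t$ is among the first $2T_*$ times of its block. This has frequency at most $2\lambda^2$.
5. Level $j$ is neither slow nor fast, or it is fast and $t-\hat t<T_j$. This has frequency $O(\lambda)$.

In cases 1 and 2 we used that the first $H$ virtual times contain at most $H$ real times.

Suppose that $t$ is not exceptional. Then $V_{j,t}$ is attained at an unspoiled time $s\in[t-2\tau,t]$ in the same block. Since $r_s\ge\tilde x_s$ and $s$ is unspoiled,

$$U_j(r_s)\ge\min\{L_j,\,a(\hat s)(A_j\cap I)+v(\hat s)\}-\eta-\delta C/\kappa.$$

Let $\Sigma_t$ be the largest absolute partial sum of $X_j$ over the simulated periods in $(t-2\tau,t]$. We claim that the sum of $X_j$ over the real periods in $(s,t]$ is at most

$$S_j(\hat s,\hat t]+2\eta+2\Sigma_t.$$

For a slow level, this holds because $|S_j(\hat s,s]|$ and $|S_j(\hat t,t]|$ are at most $\eta$. For a fast level, all times in $[\hat t,t]$ are unspoiled and $t-\hat t\ge T_j$, so $\hat s=\hat t$. The sum is then $S_j(s,t]\le S_*(s,t]\le2\eta$. In both cases,

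$$V_{j,t}\le\bar V_j(\hat t)+3\eta+\delta C/\kappa+2\Sigma_t.$$

Both $V_{j,t}$ and $\bar V_j(\hat t)$ lie in $[-L_j,2L_j]$, so we may replace $2\Sigma_t$ by $3\min(L_j,\Sigma_t)$. Each period is declared simulated before its data are drawn. Hence Lemma 2(b) and Jensen's inequality give

$$\operatorname{avg}\min(L_j,\Sigma_t)\le4L_j\sqrt{2\tau\pi\sigma_j}=O\big(L_j\sqrt{\pi/\alpha}\big)=O(\alpha L_j).$$

Each exceptional or spoiled time changes the comparison by $O(L_j)$. Using (14), we obtain

$$\begin{aligned}\operatorname{avg}\iota_tV_{j,t}\mathbf 1\{W_{j,t}\le L_j\}\le{}&\frac1K\sum_k\mathbb E\big[\bar V_{j,k}\mathbf 1\{\bar W_{j,k}\le L_j\}\big]+\frac{\delta C}{\kappa}\\&+O\big(\alpha L_j+L_j\mathbb P(W_j>L_j)\big)+O_M(\lambda L).\end{aligned}$$

Multiply by $w_j$, sum over $\Gamma$, and add (17). We have $\sum_{j\in\Gamma}w_j\le\kappa$ and $\sum_{j\in\Gamma}w_j\alpha L_j=\delta C$. So all errors are negligible by (8), and $\operatorname{avg}\iota_tc_t\le\mathbb EF+\text{negligible}$. This upper bound is also $O(MC)$.

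Whether a time is spoiled depends only on the data and coins of its own block, and the blocks are i.i.d. Thus the fraction of unspoiled times converges almost surely to $1-\pi$. The trimmed plan has bounded $c_t$, so passing to real time divides the average by $1-\pi$. This adds at most $O(\pi MC)=O(\delta C)$. □

Lemmas 5, 6 and 9 establish (10). By Lemma 4, the resulting policy costs at most $(1+O(\delta))\mathrm{OPT}$. The preprocessing succeeds with probability at least $\frac9{10}\cdot\frac45>\frac23$.

There are polynomially many groups. Each uses $1/(1-\pi)\le2$ virtual periods per real period on average, and each virtual period takes polynomial time. Choosing $\delta$ small enough, and rescaling $\varepsilon$ to cover the rounding of the $b_i$, proves our main result.

**Theorem 1.** *Fix $\varepsilon>0$ and $\beta\ge1$. Consider problem (2) with i.i.d. data, $\sum_i\mathbb ED_i<\mathbb EN$, and $1/\beta\le b_i/h_i\le\beta$ for all $i$, in the input and computation model of Section 1. There is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns a policy with integer shipments whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ and whose long-run average work per period is polynomial in the input length. Both polynomials depend only on $\varepsilon$ and $\beta$.*

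Algorithm 1 collects the steps.

**Algorithm 1** Skipping Algorithm

```
1: Round the b_i and compute the scales rho_j (Lemma 3).
2: Draw M and the groups. Give the zero plan to each group with L < 1.
3: for each real time do
4:     for each remaining group do
5:         Append the latest real data, if any, to its virtual sequence.
6:         Update its targets (Lemma 6), z and r.
7:         while the current virtual time is spoiled do
8:             Append a simulated period; update the targets, z and r.
9:         Trim r to obtain the group's plan.
10:    Ship toward the union of the plans in decreasing order of b_i.
```

### 5.1 An Example: The Make-to-Stock Queue

Suppose that $n$ products have independent Poisson demands with rates $p_1,\dots,p_n$. One exponential server of rate $p_0>\sum_{i\ge1}p_i$ makes them, and preemption is allowed. Scale time so that all the rates sum to one.

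Uniformization gives (2) with $n+1$ scenarios. With probability $p_i$, one unit of product $i$ is demanded and $N=0$. With probability $p_0$, there is no demand and $N=1$. Theorem 1 is thus an approximation scheme for this queue at every traffic intensity below one, whenever the ratios $b_i/h_i$ lie in $[1/\beta,\beta]$.

## 6 Conclusion

With i.i.d. data and bounded backlog-to-holding ratios, repeated resource allocation can be approximated arbitrarily well in polynomial time, for any number of retailers and any utilization below one. The result is theoretical. The nested constants make the degree of the polynomial far too large for use, and we report no experiments. It remains open whether the running time can be polynomial in $1/\varepsilon$, and whether the bound on $b_i/h_i$ can be removed.
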